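# A Short Proof of the LP Connection for Finite Horizon (Constrained) Risk MDPs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A finite horizon risk sensitive Markov decision process (MDP) asks for a policy that minimizes the expected exponential of the total cost. For finite state and action spaces, Kumar, Kavitha and Hemachandra connected this problem with a primal and a dual linear program (LP), and its constrained version with a third LP. We give a short, self-contained proof of these connections. The cost of a Markov policy is a product of nonnegative matrices. The dual constraints evaluate this product from the left, and the primal constraints bound it from the right. Two of the original statements are false when read literally, and we prove them in corrected form. First, an optimal primal solution is forced to equal the value function exactly at the time-state pairs that some optimal policy visits from the given initial distribution. Second, the third LP solves the constrained problem provided policies may observe the accumulated cost, and its policies are then optimal among all history dependent ones. A two state example shows that both corrections are needed.**

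## I. Introduction

A Markov decision process (MDP) models a controller that observes a state, chooses an action, pays a cost and moves to a random new state. A linear, or risk neutral, MDP judges a policy by the expectation of the total cost $\sum_t r_t$. A risk sensitive MDP judges it by $E[e^{\gamma\sum_t r_t}]$, which also responds to the higher moments of the total. This paper concerns the second criterion, with a finite horizon and finitely many states and actions.

For linear MDPs, solutions by dynamic programming (DP) and by linear programming (LP) are both classical (e.g., [4], [5]). The finite horizon LP with side constraints goes back to Derman and Klein [3]. Howard and Matheson [6] gave the DP equations of the risk sensitive model, and Rothblum [7] studied general multiplicative chains. Hordijk and Kallenberg [8] developed LPs for transient models whose transition matrices are nonnegative but need not be substochastic.

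Kumar, Kavitha and Hemachandra ([1], [2]) gave explicit LPs for the finite horizon risk MDP. Their main result [1, Theorem 1] says that a primal LP computes the value function, and that the optimal solutions of its dual correspond to optimal policies. Their Theorem 2 handles a bound on an expected total cost by adding a component to the state. Later papers treat further kinds of constraints ([9], [10]).

We prove both theorems from one formula: the cost of a Markov policy is $\alpha M_0M_1\cdots M_{T-1}u_T$, where $\alpha$ is the initial distribution, each $M_t$ is a nonnegative matrix and $u_T$ is a fixed vector. Once a dual vector is written as a mass times a decision rule, the dual constraints say that the masses are the left partial products. The primal constraints give lower bounds on the right partial products. The proof uses no outside result, not even LP duality or the validity of the DP equations.

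Two statements in [1] need correction. An optimal primal solution need not equal the value function everywhere, and we determine exactly where it must. Also, the constrained theorem holds for policies on the augmented state space, but fails for Markov policies on the original one.

Section II states the results and compares the proof with earlier ones. Section III gives the example behind the two corrections. Sections IV and V prove Theorems 1 and 2. The Appendix shows that the first correction is sharp, which is not needed for either theorem.

**Notation:** Bold letters denote whole families, such as $\mathbf y=\{y(t,x,a)\}_{t,x,a}$. As functions of the state, $\alpha$ and $m_t$ are row vectors, while $u_t$ and $J_t(\cdot,\Pi)$ are column vectors. Vector inequalities hold componentwise. An empty sum is zero and an empty matrix product is the identity.

## II. Risk MDP Framework and Main Results

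Fix a horizon $T\ge1$, finite state sets $\mathcal X_0,\dots,\mathcal X_T$, a finite action set $\mathcal A$, transition probabilities $p_t(x'|x,a)$ and a distribution $\alpha$ on $\mathcal X_0$. In [1] the sets $\mathcal X_t$ and the probabilities $p_t$ do not depend on $t$. We allow them to, so that the augmented model below is covered too. The running costs $r_t(x,a)$, $t<T$, and the terminal cost $r_T(x)$ are arbitrary real numbers. As in [1], they include the factor $\gamma$.

A Markov policy $\Pi=(\pi_0,\dots,\pi_{T-1})$ chooses action $a$ in state $x$ at time $t$ with probability $\pi_t(x,a)$. Let $\mathcal D$ be the set of these policies, and let $X_t,A_t$ be the state and action at time $t$. Put

$$k_t(x,a,x'):=e^{r_t(x,a)}p_t(x'|x,a),\qquad u_T:=e^{r_T},\qquad W_t:=e^{\sum_{n=0}^{t-1}r_n(X_n,A_n)}. \tag{1}$$

The cost of $\Pi$ when started in state $x$ at time $t$, and its cost when $X_0\sim\alpha$, are

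$$J_t(x,\Pi):=E^{t,x,\Pi}\Big[e^{\sum_{n=t}^{T-1}r_n(X_n,A_n)}\,u_T(X_T)\Big],\qquad J(\alpha,\Pi):=E^{\alpha,\Pi}\big[W_T\,u_T(X_T)\big]. \tag{2}$$

A policy is *$\alpha$-optimal* if it minimizes $J(\alpha,\cdot)$ over $\mathcal D$. In particular, a policy that is optimal from every initial state is $\alpha$-optimal. A pair $(t,x)$ with $t<T$ is *visited* if $P^{\alpha,\Pi}(X_t=x)>0$ for some $\alpha$-optimal $\Pi$.

### A. Dynamic Programming

Define $\mathbf u^*=\{u_t^*\}_{t<T}$ by $u_T^*:=u_T$ and

$$u_t^*(x):=\min_a\sum_{x'}k_t(x,a,x')\,u_{t+1}^*(x'). \tag{3}$$

For now this is only a definition. That $\mathbf u^*$ is the value function is part of Theorem 1.

### B. Constrained Risk MDP

Given real functions $f_t$ and a bound $B$, the constrained problem is

$$\min_\Pi J(\alpha,\Pi)\quad\text{subject to}\quad C(\Pi):=\sum_{t<T}E^{\alpha,\Pi}[f_t(X_t,A_t)]\le B. \tag{4}$$

Following [1], let $\Psi_t:=1/W_t$, which takes finitely many values. The *augmented model* has state $Z_t=(X_t,\Psi_t)$, initial state $(X_0,1)$, the same costs, and transition probabilities

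$$\tilde p_t(x',\psi'|x,\psi,a):=1_{\{\psi'=\psi e^{-r_t(x,a)}\}}\,p_t(x'|x,a). \tag{5}$$

Let $\tilde{\mathcal D}$ be its set of Markov policies. These are the policies of the original model that may use both the current state and the cost accumulated so far.

### C. Main Results

*1) LPs for the risk MDP:* The two programs below are (11) and (12)–(14) of [1]. We make the sign constraint on $\mathbf y$ explicit.

**Primal LP** (variables $u_0,\dots,u_{T-1}$, with $u_T$ fixed by (1)):

$$\max\ \alpha u_0\quad\text{subject to}\quad u_t(x)\le\sum_{x'}k_t(x,a,x')\,u_{t+1}(x')\quad\text{for all }t<T,\ x,\ a. \tag{6}$$

**Dual LP** (variables $y(t,x,a)\ge0$, $t<T$):

$$\min\ g(\mathbf y):=\sum_{x,a,x'}y(T-1,x,a)\,k_{T-1}(x,a,x')\,u_T(x') \tag{7}$$

subject to

$$\sum_a y(0,x,a)=\alpha(x)\quad\text{for all }x, \tag{8}$$

$$\sum_{a'}y(t+1,x',a')=\sum_{x,a}y(t,x,a)\,k_t(x,a,x')\quad\text{for all }t\le T-2,\ x'. \tag{9}$$

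A vector $\mathbf y\ge0$ defines a policy $\Pi_{\mathbf y}$, and a policy $\Pi$ defines a vector $\mathbf y_\Pi$, by

$$\pi_{\mathbf y,t}(x,a):=\frac{y(t,x,a)}{\sum_{a'}y(t,x,a')}, \tag{10}$$

$$y_\Pi(t,x,a):=E^{\alpha,\Pi}\big[W_t\,1_{\{X_t=x,\,A_t=a\}}\big]. \tag{11}$$

Where the denominator in (10) vanishes, $\pi_{\mathbf y,t}(x,\cdot)$ may be any distribution on $\mathcal A$. These maps are (19) and (20) of [1], the second written as an expectation.

**Theorem 1:** (a) We have $u_t^*(x)=\min_{\Pi\in\mathcal D}J_t(x,\Pi)$ for all $t$ and $x$. The vector $\mathbf u^*$ is the greatest feasible point of (6), and hence is optimal. Every optimal solution of (6) agrees with $\mathbf u^*$ at every visited pair.

(b) For every optimal solution $\mathbf y^*$ of the dual LP, the policy $\Pi_{\mathbf y^*}$ is $\alpha$-optimal. It is also optimal from each initial state $x$ with $\alpha(x)>0$.

(c) For every $\alpha$-optimal policy $\Pi^*$, the vector $\mathbf y_{\Pi^*}$ solves the dual LP. ■

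In [1], part (a) asserts agreement at all pairs. Theorem 1 gives this when every pair is visited, for example when $\alpha$ and all transition probabilities are positive. In every other case that assertion is false:

**Proposition 1:** Some optimal solution of (6) is strictly smaller than $\mathbf u^*$ at every pair that is not visited. ■

*2) LP for the constrained risk MDP:* The **constrained LP**, which is (21)–(22) of [1], is the dual LP (7)–(9) of the augmented model with one more constraint:

$$h(\mathbf y):=\sum_{t<T}\sum_{x,\psi,a}\psi\,f_t(x,a)\,y(t,x,\psi,a)\le B. \tag{12}$$

In the next theorem, (10) and (11) are taken in the augmented model, with $(x,\psi)$ as the state.

**Theorem 2:** (a) For every optimal solution $\mathbf y^*$ of the constrained LP, the policy $\Pi_{\mathbf y^*}$ solves (4) over $\tilde{\mathcal D}$.

(b) For every policy $\Pi^*$ that solves (4) over $\tilde{\mathcal D}$, the vector $\mathbf y_{\Pi^*}$ solves the constrained LP.

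(c) Parts (a) and (b) remain true when (4) is posed over all history dependent randomized policies. ■

### D. Comparison with Earlier Proofs

The proof in [1] takes the DP equations as known and passes through four auxiliary results. Its Theorem 4 is a two sided comparison principle for the DP operator, proved with nearly optimal decision rules. Its Theorem 5 matches policies with feasible vectors by eliminating the variables of a path sum, pair by pair. Its Lemmas 1 and 2 then evaluate expectations. Below, one substitution replaces the last three results. One iterated inequality replaces the first and proves the DP equations as well.

Two other routes reduce the problem to a general theory. With time added to the state, the unconstrained problem is a transient model in the sense of [8], whose treatment rests on transient policies and superharmonic vectors. In [9], the risk cost is rewritten as a terminal cost on an augmented state space, so that the LP theory of linear MDPs applies to the enlarged model. Neither theory is needed here.

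Our ingredients are classical. Products of nonnegative matrices underlie [6] and [7], and their left partial products are the forward factors of [10]. Writing a dual vector as a mass times a decision rule is the standard device for linear MDPs ([3], [4], [5, Section 6.9]). The extension in Theorem 2(c) follows the idea of Derman and Strauch [11]. Our contribution is the short derivation from these ingredients, together with the two corrections.

## III. A Two State Example

Take $T=2$, states $\{1,2\}$, actions $\{0,1\}$ and $\alpha=(\frac12,\frac12)$. Every transition leads to state 1, and

$$e^{r_0(1,a)}=1,\qquad e^{r_0(2,a)}=3,\qquad e^{r_1(x,a)}=2-a,\qquad r_2=0.$$

### A. The primal solution need not be unique

Here $u_1^*=(1,1)^\top$ and $u_0^*=(1,3)^\top$. Lowering $u_1^*(2)$ to $0$ preserves the constraints and the objective of (6). So an optimal solution can differ from $\mathbf u^*$, even when $\alpha$ is positive.

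### B. The constrained policy must observe $\Psi_t$

Let $f_0=0$, $f_1(x,a)=a$ and $B=\frac12$. Write $q_i$ for the probability that $A_1=1$ given $X_0=i$. Since $\Psi_1$ reveals $X_0$, a policy in $\tilde{\mathcal D}$ can choose $q_1$ and $q_2$ separately. Problem (4) becomes

$$\min\ 4-\tfrac12(q_1+3q_2)\quad\text{subject to}\quad q_1+q_2\le1,\quad q_1,q_2\in[0,1].$$

Its unique solution is $(q_1,q_2)=(0,1)$, with cost $\frac52$. A policy in $\mathcal D$ has $q_1=q_2$, so it costs at least $3$ if it meets the constraint. Thus Theorem 2(b) is false with $\mathcal D$ in place of $\tilde{\mathcal D}$.

At time 1, an optimal $\mathbf y^*$ has only two nonzero entries: $\frac12$ at $(x,\psi,a)=(1,1,0)$ and $\frac32$ at $(1,\frac13,1)$. Summing over $\psi$ before applying (10) gives a policy in $\mathcal D$ that chooses action 1 with probability $\frac34>B$. So Theorem 2(a) is also false under that reading.

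## IV. Proof of Theorem 1

### Approach

We write the cost of a policy as a matrix product (Step 1). We then read the product from the left for the dual LP (Step 2), and from the right for the primal LP (Step 3).

### Step 1: The Cost as a Matrix Product

For $\Pi\in\mathcal D$, define nonnegative matrices $M_t=M_t^\Pi$ by

$$M_t(x,x'):=\sum_a\pi_t(x,a)\,k_t(x,a,x').$$

The probability of a path, times the exponential of its running cost, is the product of the factors $\pi_n(x_n,a_n)\,k_n(x_n,a_n,x_{n+1})$ along it. Summing over actions and intermediate states is matrix multiplication. So definitions (2) and (11) read

$$J_t(\cdot,\Pi)=M_t\cdots M_{T-1}u_T,\qquad J(\alpha,\Pi)=\alpha M_0\cdots M_{T-1}u_T, \tag{13}$$

$$y_\Pi(t,x,a)=(\alpha M_0\cdots M_{t-1})(x)\,\pi_t(x,a). \tag{14}$$

### Step 2: Dual LP and Policies

Suppose $y(t,x,a)=m_t(x)\,\pi_t(x,a)$ for some nonnegative vectors $m_t$ and some policy $\Pi$. Substituting in (7)–(9) gives

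$$g(\mathbf y)=m_{T-1}M_{T-1}u_T,\qquad m_0=\alpha,\qquad m_{t+1}=m_tM_t\quad(t\le T-2).$$

The constraints say exactly that $m_t=\alpha M_0\cdots M_{t-1}$ for all $t<T$, and then $g(\mathbf y)=J(\alpha,\Pi)$ by (13). Now $\mathbf y_\Pi$ has the assumed form by (14). So does every $\mathbf y\ge0$, with $\Pi=\Pi_{\mathbf y}$ and $m_t(x)=\sum_ay(t,x,a)$. Hence:

$$\text{every }\mathbf y_\Pi\text{ is feasible, with }g(\mathbf y_\Pi)=J(\alpha,\Pi);\qquad\text{every feasible }\mathbf y\text{ equals }\mathbf y_{\Pi_{\mathbf y}}. \tag{15}$$

If $\mathbf y^*$ and $\Pi^*$ are optimal for their respective problems, then for every $\Pi$ and every feasible $\mathbf y$,

$$J(\alpha,\Pi_{\mathbf y^*})=g(\mathbf y^*)\le g(\mathbf y_\Pi)=J(\alpha,\Pi),\qquad g(\mathbf y_{\Pi^*})=J(\alpha,\Pi^*)\le J(\alpha,\Pi_{\mathbf y})=g(\mathbf y). \tag{16}$$

This proves the first sentence of (b), and (c).

### Step 3: Primal LP and Value Function

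Let $\mathbf u$ be feasible for (6) and let $\Pi\in\mathcal D$. Averaging the constraints with weights $\pi_t(x,\cdot)$ gives $u_t\le M_tu_{t+1}$. As the matrices are nonnegative,

$$u_t\le M_tu_{t+1}\le\cdots\le M_t\cdots M_{T-1}u_T=J_t(\cdot,\Pi). \tag{17}$$

By (3), $\mathbf u^*$ is feasible, and (17) holds with equality for $\mathbf u^*$ and any policy that uses only minimizing actions in (3). Therefore $u_t\le u_t^*=\min_\Pi J_t(\cdot,\Pi)$. So $\mathbf u^*$ is the greatest feasible point, and $\alpha u_0^*$ is both the value of (6) and the minimum of $J(\alpha,\cdot)$.

Now let $\mathbf u$ be optimal, let $\Pi$ be $\alpha$-optimal, and put $m_t=\alpha M_0\cdots M_{t-1}$. Then

$$\alpha u_0\le m_tu_t\le m_tu_t^*\le m_tJ_t(\cdot,\Pi)=J(\alpha,\Pi)=\alpha u_0.$$

Thus $u_t(x)=u_t^*(x)=J_t(x,\Pi)$ wherever $m_t(x)>0$. Since $W_t>0$, these are the states with $P^{\alpha,\Pi}(X_t=x)>0$. This completes (a), and the case $t=0$ completes (b). ■

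## V. Proof of Theorem 2: Constrained Risk MDP

On the event $\{\Psi_t=\psi\}$ the weight $W_t$ is the constant $1/\psi$. So for any policy, (11) gives

$$\psi\,y_\Pi(t,x,\psi,a)=P^{\alpha,\Pi}(X_t=x,\Psi_t=\psi,A_t=a),\qquad\text{and hence}\qquad h(\mathbf y_\Pi)=C(\Pi). \tag{18}$$

Apply (15) to the augmented model. By (18), it remains true when we keep only the policies with $C(\Pi)\le B$ and the vectors with $h(\mathbf y)\le B$. Then (16) proves (a) and (b).

For (c), it suffices to extend the first half of (15) to a history dependent $\Pi$, because (18) already holds for such policies and $\Pi_{\mathbf y}$ is one of them. Constraint (8) holds since $W_0=1$. Write $z=(x,\psi)$. Conditioning on the history up to and including $A_t$ gives, for $t<T$,

$$E^{\alpha,\Pi}\big[W_{t+1}1_{\{Z_{t+1}=z'\}}\big]=\sum_{z,a}y_\Pi(t,z,a)\,e^{r_t(x,a)}\,\tilde p_t(z'|z,a).$$

For $t\le T-2$ this is (9). For $t=T-1$, multiplying by $u_T(x')$ and summing over $z'=(x',\psi')$ gives $J(\alpha,\Pi)=g(\mathbf y_\Pi)$. Now (16) applies as before. ■

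**Remarks:** 1) For $\gamma>0$, minimizing $\gamma^{-1}\log J$ is the same as minimizing $J$. For $\gamma<0$ it means maximizing $J$. The proofs never use the sign of $u_T$, so this case is covered by taking $u_T=-e^{r_T}$ in (1).

2) Since $\mathbf u^*$ is the greatest feasible point of (6), it becomes the unique solution if every variable $u_t(x)$ is given a positive weight in the objective.

## VI. Conclusions and Future Directions

For finite state and action spaces, the LP connection for finite horizon risk MDPs follows from reading one matrix product in two directions. The primal LP determines the value function exactly at the visited pairs. The dual LP is the MDP itself in different variables. The constrained LP needs only the further observation that $W_t$ is a function of the augmented state.

The augmented model can grow exponentially with $T$, and by Section III its LP does not in general solve (4) over $\mathcal D$. That restricted problem needs other methods, such as the one developed in [10] for risk sensitive constraints.

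## References

[1] Kumar, Atul, Veeraruna Kavitha, and N. Hemachandra. "LPs for finite horizon (constrained) risk MDPs." Manuscript, extended version of [2].

[2] Kumar, Atul, Veeraruna Kavitha, and N. Hemachandra. "Finite horizon risk sensitive MDP and linear programming." 54th IEEE Conference on Decision and Control (CDC), 2015.

[3] Derman, Cyrus, and Morton Klein. "Some remarks on finite horizon Markovian decision models." Operations Research 13.2 (1965): 272–278.

[4] Kallenberg, L. C. M. "Linear programming and finite Markovian control problems." Mathematical Centre Tracts 148, Amsterdam, 1983.

[5] Puterman, Martin L. "Markov decision processes: discrete stochastic dynamic programming." Wiley, 1994.

[6] Howard, Ronald A., and James E. Matheson. "Risk-sensitive Markov decision processes." Management Science 18.7 (1972): 356–369.

[7] Rothblum, Uriel G. "Multiplicative Markov decision chains." Mathematics of Operations Research 9.1 (1984): 6–24.

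[8] Hordijk, A., and L. C. M. Kallenberg. "Transient policies in discrete dynamic programming: linear programming including suboptimality tests and additional constraints." Mathematical Programming 30 (1984): 46–70.

[9] Kumar M, Uday, Sanjay P. Bhat, Veeraruna Kavitha, and Nandyala Hemachandra. "Approximate solutions to constrained risk-sensitive Markov decision processes." arXiv:2209.14963 (2022).

[10] Singh, Vartika, and Veeraruna Kavitha. "Fixed-point equations solving risk-sensitive MDP with constraint." arXiv:2210.02686 (2022).

[11] Derman, Cyrus, and Ralph E. Strauch. "A note on memoryless rules for controlling sequential control processes." Annals of Mathematical Statistics 37 (1966): 276–278.

## VII. Appendix

**Proof of Proposition 1:** Consider the policy that chooses uniformly among the minimizing actions in (3). It is $\alpha$-optimal by Step 3. Let $R_t$ be the set of states it occupies with positive probability at time $t$, so that $(t,x)$ is visited whenever $t<T$ and $x\in R_t$. Let $c:=\max_{t<T,\,x,\,a}e^{r_t(x,a)}$, and for $\epsilon>0$ put

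$$u_t(x):=u_t^*(x)-\epsilon\,c^{T-t}\,1_{\{x\notin R_t\}},\qquad t<T.$$

Passing from $\mathbf u^*$ to $\mathbf u$ lowers the right side of constraint $(t,x,a)$ in (6) by at most $\epsilon c^{T-t}$. There are three cases.

(i) If $x\notin R_t$, the left side drops by exactly $\epsilon c^{T-t}$, so the constraint still holds.

(ii) If $x\in R_t$ and $a$ is a minimizing action, every possible next state lies in $R_{t+1}$, so neither side changes.

(iii) If $x\in R_t$ and $a$ is not a minimizing action, the constraint is strict at $\mathbf u^*$, so it still holds for small $\epsilon$.

There are finitely many constraints, so $\mathbf u$ is feasible for small $\epsilon$. Since $R_0$ is the support of $\alpha$, we have $\alpha u_0=\alpha u_0^*$. Thus $\mathbf u$ is optimal, and it is strictly smaller than $\mathbf u^*$ at every pair that is not visited. ■
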